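# When Are Variance-Coupled Graph Gaussian Processes Non-Stationary, and by How Much?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-coupled Gaussian processes tie the edge couplings of a graph kernel to a positive node signal $d$ through an exponent $\gamma$. Sesh Kumar and Borovitskiy proved that, for non-constant $d$ and a connected distance-two graph, only $\gamma=1$ gives a rescaled stationary kernel. We strengthen this in two ways. First, we drop the distance-two hypothesis. We find all exceptions in closed form on connected unweighted graphs, and on connected weighted graphs whose $n$ nodes each have fewer than $2n/3$ neighbours. On an arbitrary connected weighted graph, the exceptional hyperparameters form a null set, apart from two explicit configurations in which all hyperparameters are exceptional. Second, we bound the distance to the whole class of rescaled stationary kernels from below by a constant times $(\gamma-1)^2$ times an explicit Dirichlet energy of $\log d$. The constant depends on bounds for the degrees, weights and kernel coefficients, but not on $n$. The bound carries over to Kullback–Leibler divergence and total variation. It has the exact order on expanders in which adjacent nodes are close in the distance-two graph.

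## 1 Introduction

Graph Matérn kernels [2] are functions of the Laplacian, so one spectral filter describes the entire network. For heterogeneous networks, Sesh Kumar and Borovitskiy [1] proposed *variance-coupled Gaussian processes* (VCGPs), in which an auxiliary signal $d$ modulates the edges through one exponent $\gamma$. The construction is meant to produce correlations that no stationary kernel has. Their Proposition 1 confirms this for $\gamma\ne1$ and non-constant $d$, provided that the pairs of nodes at distance exactly two form a connected graph. To our knowledge it is the only earlier result on the question.

Two issues remain. The hypothesis fails on every connected bipartite graph with an edge, including trees and square grids. Moreover, the conclusion only excludes exact equality. A stationary competitor may use $n$ spectral variances and $n$ node scales, and nothing so far prevents it from approximating a large VCGP very well.

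**Our approach.** For the exact question, a matrix scaling theorem leaves only one candidate rescaling. We then classify the candidates by the number of values they take. For the approximate question, we split the error of any competitor into a part of small Frobenius norm and a part of small rank. Commutation with the Laplacian then forces the rescaling to vary moderately at all but a few nodes, and local estimates apply at the others.

**Contributions.**

1. **Classification.** Theorem 1 lists all exceptions for connected graphs that are unweighted or whose distance-two graph has at most two components. For unweighted graphs, the hypothesis of [1] is necessary as well as sufficient for uniqueness to hold for all non-constant $d$.
2. **A dichotomy.** For every connected weighted graph, the same theorem determines when exceptions occupy a set of hyperparameters of positive measure.
3. **Separation.** Under bounds on degrees, weights and coefficients, Theorem 3 and Corollary 4 replace non-equality by a lower bound on the distance, with constants free of $n$. The competing kernel is subject to no such bounds.

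## 2 Background and Motivation

**Variance-coupled kernels.** Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes and positive edge weights, with $w_{ij}=0$ off the edges. Write $\deg(i)=\sum_jw_{ij}$, and let $L$ be the unnormalised Laplacian. For a positive vector $d$, $D=\operatorname{diag}(d)$, $\tau,s>0$ and $\gamma\in\mathbb R$, the kernel of [1] is

$$
K_\gamma=sQ_\gamma^{-1},\qquad Q_\gamma=D^{-1}+2\tau D^{-\gamma/2}LD^{-\gamma/2}.
$$

We use it in the form

$$
Q_\gamma=2\tau D^{-\gamma/2}PD^{-\gamma/2},\qquad P=\operatorname{diag}(a)+L,\qquad a_i=\frac{d_i^{\gamma-1}}{2\tau}. \tag{1}
$$

**Stationarity up to rescaling.** A covariance is stationary if it shares an orthonormal eigenbasis with $L$ [3, 4]. As in [1, Proposition 1], we consider

$$
\mathcal R=\{SK_0S:\ S\text{ positive diagonal},\ K_0\succ0,\ K_0L=LK_0\}.
$$

These are the kernels whose correlation matrix is that of a stationary kernel. One always has $K_1\in\mathcal R$.

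**The distance-two graph.** Let $G_2$ join two distinct nodes when they are non-adjacent in $G$ and have a common neighbour. Let $m$ be its number of components. The result of [1] says that $K_\gamma\notin\mathcal R$ when $m=1$, $d$ is non-constant and $\gamma\neq1$.

**Related work.** We reuse from [1] a commutator identity and its consequence at distance two. Jafari and Musawi [5] characterise the graphs with $m=1$ through joins and bipartite quotients. The cuts defined below are a weighted counterpart of their quotients, and Lemma 6 is a forcing argument in the style of Gallai [6]. The scaling theorem is due to Marshall and Olkin [7]; see [8] for a fast algorithm. Path congestion comes from the canonical path method [9]. Jog and Loh [10] prove Kullback–Leibler (KL) separation for Gaussian models that omit an edge, whereas our competitors may have any sparsity pattern.

## 3 Non-Stationarity of Variance-Coupled Kernels

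### 3.1 The exceptional kernels

**Definition 1.** A partition $V=X\sqcup Y$ into non-empty sets is a *twin cut* if any two adjacent nodes $i,i'$ on the same side satisfy $w_{ij}=w_{i'j}$ for all $j$ on the other side. We write $r_i$ for the total weight from $i$ to the other side. A partition into two or more parts is a *uniform join* if all pairs of nodes in different parts are adjacent, with one common weight.

For example, the two sides of a bipartite graph form a twin cut with $r_i=\deg(i)$.

**Theorem 1 (Classification).** *Let $G$ be connected and $d$ non-constant.*

1. ***At most two components.*** *Let $m\le2$ and $\gamma\ne1$. Then $K_\gamma\in\mathcal R$ if and only if $m=2$, the components $X,Y$ of $G_2$ form a twin cut, and there are $t,\mu>0$ with*
$$
d_i^{\gamma-1}=\begin{cases}t\mu+2\tau(t-1)r_i,&i\in X,\\ t^{-1}\mu+2\tau(t^{-1}-1)r_i,&i\in Y.\end{cases} \tag{2}
$$
2. ***Three or more components.*** *If $m\ge3$, any two nodes in different components of $G_2$ are adjacent in $G$. If the components form a uniform join and $\gamma\ne1$, then $K_\gamma\in\mathcal R$ if and only if $d$ is constant on each component.*
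3. ***Arbitrary $m$ and weights.*** *The set $\{(\gamma,\tau):K_\gamma\in\mathcal R\}$ equals $\mathbb R\times(0,\infty)$ if the level sets of $d$ form a uniform join, or form a twin cut with $r$ constant on each side. Otherwise it has Lebesgue measure zero.*

If $m\ge3$, a node in the smallest component has at least $2n/3$ neighbours. Part 1 therefore covers every connected graph without such a node. Parts 1 and 2 together cover all connected unweighted graphs.

Call $G$ *rigid* if $K_\gamma\notin\mathcal R$ for every non-constant $d$, every $\tau>0$ and every $\gamma\ne1$.

**Corollary 2.** *Let $G$ be connected.*

1. *If $m\le2$, then $G$ is rigid exactly when it has no twin cut. If, in addition, the edges at each node have distinct weights, then $G$ is rigid exactly when it is not bipartite.*
2. *If $G$ is unweighted, it is rigid exactly when $m=1$.*
3. *If $m\le2$, then for fixed $\tau$ and non-constant $d$, the set $\{\gamma:K_\gamma\in\mathcal R\}$ is $\mathbb R$ or has at most eight elements.*

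The proofs are in Appendix A.

### 3.2 Distance from stationarity

For positive definite $K,K'$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $K^{-1}K'$ and put

$$
\delta(K,K')=\sum_k\min\{1,(\lambda_k-1)^2\}.
$$

Because of the truncation, a large value of $\delta$ requires disagreement in many directions.

Two kinds of node pairs will witness non-stationarity. For the first, take any set $F\subseteq E$ and, for each $e\in F$, a path $\pi_e$ in $G_2$ joining the ends of $e$. The *congestion* of these paths is

$$
\rho=\max\Big\{1,\ \max_{f\in E(G_2)}\sum_{e\in F:\,f\in\pi_e}|\pi_e|\Big\}.
$$

For the second, let $T$ consist of the pairs $\{i,k\}$ with $\deg(i)=\deg(k)$ that have a common neighbour $j$ such that neither $ij$ nor $jk$ lies in a triangle. With $\bar d$ the geometric mean of $d$, set

$$
\mathcal E=\frac1\rho\sum_{\{i,j\}\in F}\log^2\frac{d_i}{d_j}+\sum_{\{i,k\}\in T}\log^2\frac{d_i}{d_k},\qquad \mathcal V=\sum_i\log^2\frac{d_i}{\bar d}.
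$$

**Theorem 3 (Separation).** *There is an absolute constant $C$ with the following property. Let $G$ be any weighted graph, and let $B\ge2$ satisfy*

$$
w_{ij}\ge B^{-1}\text{ on edges},\qquad \deg(i)\le B,\qquad B^{-1}\le a_i\le B\quad\text{for all }i.
$$

*Then, for every choice of $F$ and its paths,*

$$
B^{-C}(\gamma-1)^2\,\mathcal E\ \le\ \inf_{K'\in\mathcal R}\delta(K_\gamma,K')\ \le\ B^4(\gamma-1)^2\,\mathcal V.
$$

**Corollary 4 (Likelihood and testing).** *In the setting of Theorem 3, let $\sigma^2\ge0$ and put*

$$
\theta=\frac{\lambda_{\min}(K_\gamma)}{\lambda_{\min}(K_\gamma)+\sigma^2},\qquad h=\frac{\theta^2(\gamma-1)^2\mathcal E}{36B^C}.
$$

*For every $K'\in\mathcal R$, the laws $\mathbb P=\mathcal N(0,K_\gamma+\sigma^2I)$ and $\mathbb P'=\mathcal N(0,K'+\sigma^2I)$ satisfy*

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\ge2h,\qquad \mathrm{TV}(\mathbb P,\mathbb P')\ge1-e^{-h}.
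$$

*For some $K'\in\mathcal R$, $\mathrm{KL}(\mathbb P\|\mathbb P')\le B^6(\gamma-1)^2\mathcal V$.*

The proofs are in Appendix B.

**Interpretation.** If $m=1$, we may take $F=E$, and then $\mathcal E>0$ for non-constant $d$. Theorem 3 thus contains the uniqueness result of [1].

Suppose that the ends of every edge are within distance $R$ in $G_2$. With $F=E$ and shortest paths, $\rho$ is bounded in terms of $R$ and $B$. Fix these two numbers, $\theta$ and $\gamma\ne1$. If $\log d$ changes by at least a fixed amount across order $n$ edges, every rescaled stationary prior loses order $n$ nats of expected joint log-likelihood.

If, under the same condition on $R$, the second eigenvalue of $L$ is at least $\epsilon>0$, then $\mathcal E\ge\epsilon\mathcal V/(B\rho)$ for every $d$. The distance then has exact order $(\gamma-1)^2\mathcal V$, with constants depending only on $B$, $R$ and $\epsilon$.

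### 3.3 Extensions

**Disconnected graphs.** Here $K_\gamma$ is block diagonal, and hence so is any $K_0=S^{-1}K_\gamma S^{-1}$. Thus $K_\gamma\in\mathcal R$ exactly when this holds on each connected component. It holds on components where $d$ is constant, and Theorem 1 applies to the others.

**Node-dependent exponents.** For positive diagonal $H$, the precision $D^{-1}+2\tau H^{1/2}LH^{1/2}$ is a diagonal rescaling of the VCGP precision with exponent $2$ and auxiliary signal $1/(d_iH_{ii})$. Rescaling preserves $\mathcal R$, and rescaling both arguments preserves $\delta$. Theorem 1(1)–(2) and Theorem 3 therefore apply with that signal. The choice $H_{ii}=d_i^{-\gamma_i}$ covers per-node and per-cluster exponents.

## 4 Examples

**Bipartite exceptions.** On a bipartite graph, Appendix A shows that a solution of (2) has the correlations of the Matérn kernel $(\mu I+2\tau L)^{-1}$. These exceptions therefore remain if $K_0$ is required to be a function of $L$. On the unweighted four-node path with $\tau=1/2$ and $d=(9,1,10,3/2)$, the kernel $K_2$ has the correlations of $(4I+L)^{-1}$. On an unweighted even cycle with $\tau=1/4$ and $d$ alternating between $1/2$ and $2$, no rescaling is needed: $Q_{-1}=\frac32I+\frac12L$.

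**Square grids.** The synthetic study in [1] uses a $20\times20$ grid with $d$ linear in one coordinate. With unweighted four-neighbour edges, $m=2$, so the proposition of [1] does not apply. Equation (2) would force $d$ to be constant on the interior nodes of each side. Hence $\gamma=1$ is the only exception, and the pairs in $T$ give $\mathcal E>0$.

**Dense weighted graphs.** On the complete graph with $n\ge3$, take distinct $\phi_i>0$ and $w_{ij}=1/(1+\phi_i\phi_j)$. There is no twin cut or uniform join. Yet the Laplacian with weights $\phi_i\phi_jw_{ij}$ equals $nI-\mathbf 1\mathbf 1^\top-L$ and commutes with $L$. By the proof of Corollary 2, this graph is not rigid. So the restriction $m\le2$ in Corollary 2(1) is needed.

**The congestion factor cannot be deleted.** Take an unweighted odd cycle with $n\ge5$, for which $m=1$. Let $d$ alternate between two fixed values, except across one edge. With $\Phi=\operatorname{diag}((a_i+2)^{-1/2})$, the matrix $\Phi P\Phi$ differs from $(1-2b)I+bL$, for some $b\in(0,1/2)$, in just two entries. Hence $\inf\delta\le2$, although $\sum_E\log^2(d_i/d_j)$ has order $n$.

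**The energy cannot be replaced by the variance.** Take the line graph of a triangle-free cubic expander. Its Laplacian spectrum lies in $\{0\}\cup[\epsilon,8]$, and adjacent nodes have a common neighbour in its distance-two graph. Give one copy weights $1$ and $d=1$, and a second copy weights $9/\epsilon$ and $d=2$. Join them by one edge of weight $1$, and set $\gamma=2$, $\tau=1/2$. Then $R=3$ is valid, $\mathcal E$ has order $1$ for $F=E$, and $\mathcal V$ has order $n$.

Let $g(x)=x+1$ for $x\le8$ and $g(x)=x+2$ for $x\ge9$, interpolating linearly. Let $L^0$ be the Laplacian without the bridge. Then $\|P-g(L^0)\|_F\le3$. Since $g$ is 2-Lipschitz, expanding in the two eigenbases gives $\|g(L)-g(L^0)\|_F\le2\|L-L^0\|_F=4$. As $g(L)\succeq I$, replacing $P$ by $g(L)$ in (1) gives $\inf\delta\le49$. Here the lower bound has the correct order.

## 5 Discussion and Conclusion

On connected graphs with $m\le2$, a VCGP with $\gamma\ne1$ and non-constant $d$ has stationary correlations only when a twin cut exists and $d$ follows the pattern (2). Under the bounds of Theorem 3, local variation of $d$ accumulates into a discrepancy that no choice of spectrum and node scales removes.

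**Limitations.** When $m\ge3$ and the weights between components are unequal, we give the dichotomy of Theorem 1(3) and the exact test of Lemma 5, but no closed-form list. The exponent $C$ is not optimised. Corollary 4 compares joint laws on all nodes at a common noise level. We do not treat the smoother kernel $sQ_\gamma^{-2}$.

**Future work.** For slowly varying $d$ on lattices, $\mathcal E$ is much smaller than $\mathcal V$, and the exact order of the distance remains open.

# Appendix

## A Full proofs of Theorem 1 and Corollary 2

**Notation.** In this appendix $G$ is connected. Powers and reciprocals of vectors are entrywise, and $[M,L]=ML-LM$. For a positive vector $\phi$, put $\Phi=\operatorname{diag}(\phi)$ and let $L_\phi$ be the Laplacian with weights $\phi_i\phi_jw_{ij}$. Call $\phi$ *admissible* if $[L_\phi,L]=0$. On any graph, for diagonal $\Delta$, direct multiplication gives the identity used in [1]:

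$$
[\Phi L\Phi+\Delta,L]_{ij}=(\phi_i-\phi_j)(L\Phi L)_{ij}+(\Delta_{ii}-\Delta_{jj})L_{ij}. \tag{3}
$$

**Strategy.** Lemma 5 reduces membership in $\mathcal R$ to the admissibility of one vector. Lemmas 6 and 7 describe admissible vectors, and the three parts of the theorem follow in turn.

**Lemma 5.** *Every positive definite $P$ has a unique positive* scaling vector *$\phi$ with $P\phi=1/\phi$. It depends analytically on $P$. If $P$ preserves the space of vectors constant on the parts of a partition, then $\phi$ lies in that space. For $P$ as in (1), $K_\gamma\in\mathcal R$ if and only if $\phi$ is admissible.*

*Proof.* The function $\frac12x^\top Px-\sum_i\log x_i$ is strictly convex on the positive orthant and tends to infinity at its boundary and at infinity. Its unique critical point is $\phi$; this is the theorem of [7]. The Hessian $P+\Phi^{-2}$ is invertible, so the implicit function theorem gives analyticity. For the partition claim, minimise over the positive vectors of the invariant subspace. At the minimiser, the gradient $Px-1/x$ lies in that subspace and is orthogonal to it, so it vanishes.

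By (1), $K_\gamma\in\mathcal R$ exactly when $M=\Phi P\Phi$ commutes with $L$ for some positive diagonal $\Phi$. In that case $LM\mathbf 1=0$, so $M\mathbf 1=c\mathbf 1$, and $c>0$ because $M\succ0$. After dividing $\Phi$ by $\sqrt c$, its diagonal is the scaling vector. For that vector, comparing off-diagonal entries and row sums gives $\Phi P\Phi=I+L_\phi$. ∎

**Lemma 6.** *Colour $V$ with at least three colours, all of them used, so that each component of $G_2$ is monochromatic. Then any two nodes of different colours are adjacent.*

*Proof.* We repeatedly use the following rule: differently coloured nodes with a common neighbour are adjacent.

Take an edge whose ends have different colours. In the subgraph induced by these two colours, let $U$ be the component containing the edge. Every node of $U$ has a neighbour in $U$ of the other colour. Indeed, this holds at the ends of any two-coloured edge, and the rule transfers it along monochromatic edges. By connectivity, some node outside $U$ is adjacent to $U$, and it must have a third colour. The rule now yields a triangle with three colours.

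Let $A$ be a maximal set containing this triangle in which differently coloured nodes are adjacent. Suppose $v\notin A$ is adjacent to $y\in A$, and let $x\in A$ differ in colour from $v$. If $x$ also differs in colour from $y$, then $y$ is a common neighbour, so $x\sim v$. Otherwise choose $x'\in A$ coloured differently from both $y$ and $v$. Then $x'\sim v$ by the previous case, and $x'\sim x$, so again $x\sim v$. Thus $v$ could be added to $A$. Connectivity forces $A=V$. ∎

**Lemma 7.**

1. *An admissible vector is constant on each component of $G_2$.*
2. *A positive vector with exactly two values is admissible if and only if its level sets form a twin cut.*
3. *For a uniform join, $L$ preserves the space of vectors constant on the parts, and every positive vector in this space is admissible.*

*Proof.* (1) This is the argument of [1]. The matrix $L_\phi-\Phi L\Phi$ is diagonal. At distance two, (3) gives $(\phi_i-\phi_j)\sum_kw_{ik}\phi_kw_{kj}=0$, and the sum is positive.

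(2) Let $\phi=p$ on $X$ and $\phi=q\ne p$ on $Y$. Split $L=L_X+L_Y+L_{XY}$ according to the edges inside $X$, inside $Y$ and across. Then

$$
L_\phi=pqL+(p-q)(pL_X-qL_Y).
$$

Since $L_XL_Y=L_YL_X=0$, admissibility means $[pL_X-qL_Y,L_{XY}]=0$. Put $W=(w_{ij})_{i\in X,j\in Y}$, and regard $L_X,L_Y$ as matrices on their own sides. The $X\times Y$ block of the equation is

$$
pL_XW+qWL_Y=0.
$$

Taking the trace inner product with $W$ gives

$$
p\operatorname{tr}(W^\top L_XW)+q\operatorname{tr}(WL_YW^\top)=0.
$$

Both terms are non-negative, so $L_XW=0$ and $WL_Y=0$. These equations are the twin cut condition.

Conversely, for a twin cut the off-diagonal blocks of the commutator vanish. The diagonal blocks vanish too, because $r$ takes equal values at the ends of each edge within a side.

(3) Let $\omega$ be the common weight. Write $L=\omega(nI-\mathbf 1\mathbf 1^\top)-\bar L$, where $\bar L$ is symmetric, block diagonal along the parts, and has zero row sums. This shows the invariance. If $\phi$ is constant on the parts, then

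$$
L_\phi=\omega\big((\mathbf 1^\top\phi)\Phi-\phi\phi^\top\big)-\Phi^2\bar L.
$$

The matrix $\bar L$ commutes with $\Phi$ and annihilates $\phi$, so it commutes with $L_\phi$. So does $\mathbf 1\mathbf 1^\top$, since $L_\phi\mathbf 1=0$. ∎

### Part (1): at most two components

Let $\phi$ be the scaling vector of $P$, so that

$$
a_i=\phi_i^{-2}-(L\phi)_i/\phi_i. \tag{4}
$$

For $\gamma\neq1$, the vector $a$ is non-constant, and hence so is $\phi$. If $K_\gamma\in\mathcal R$, Lemmas 5 and 7 show that $m=2$, that $\phi$ has distinct values $p,q$ on the components $X,Y$, and that these form a twin cut. For such a vector, (4) reads

$$
a_i=p^{-2}+(q/p-1)r_i\quad(i\in X),\qquad a_i=q^{-2}+(p/q-1)r_i\quad(i\in Y).
$$

This is (2) with $t=q/p$ and $\mu=2\tau/(pq)$.

Conversely, given (2), define $p,q>0$ by the last two relations. The resulting vector satisfies (4), so it is the scaling vector and $p\ne q$. It is admissible by Lemma 7(2). If all edges cross the cut, then $\Phi P\Phi=I+(2\tau/\mu)L$, as used in Section 4.

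### Part (2): three or more components

The adjacency claim is Lemma 6, with the components as colours. Suppose they form a uniform join. If $K_\gamma\in\mathcal R$, then $\phi$ and $L\phi$ are constant on the components by Lemma 7. By (4), so is $a$, and hence $d$. Conversely, if $d$ is constant on the components, $P$ preserves the space of such vectors. Lemmas 5 and 7(3) give $K_\gamma\in\mathcal R$.

### Part (3): the dichotomy

In either listed configuration, $P$ preserves the space of vectors constant on the level sets of $d$. Its scaling vector lies in that space, and is therefore constant or admissible by Lemma 7. Constant vectors are also admissible, so $K_\gamma\in\mathcal R$ for all $(\gamma,\tau)$.

Conversely, suppose the set has positive measure. Let $\psi(\gamma,\tau)$ be the scaling vector of $D^{\gamma-1}+2\tau L$, which is a multiple of $\phi$. The entries of $[L_\psi,L]$ are analytic on the half-plane and vanish on a set of positive measure, so they vanish identically. As $\tau\to0$, $\psi\to d^{(1-\gamma)/2}$. Therefore $d^x$ is admissible for every real $x$. List the level sets $V_1,\dots,V_\nu$ of $d$ in decreasing order of $d$.

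**Case $\nu=2$.** By Lemma 7(2), the level sets form a twin cut. Call the connected components of $G[V_1]$ and $G[V_2]$ *cells*. Nodes in a cell have the same $a_i$ and the same weights to the other side. So $P$ preserves the vectors constant on cells, and $\psi$ is such a vector.

Fix $\gamma\ne1$, and take $\tau>0$ so small that the values of $\psi$ on $V_1$ and on $V_2$ are disjoint. If $\psi$ took two values on one side, it would take at least three in total. Lemmas 7(1) and 6 would then give an edge between two cells of that side, which is impossible. Hence $\psi$ is constant on each side, and (2) holds with $t\ne1$. Since $d$ is constant on each side, so is $r$.

**Case $\nu\ge3$.** By Lemmas 7(1) and 6, nodes in different level sets are adjacent. Now put $\phi=d^x$, let $\phi_{(\ell)}$ be its value on $V_\ell$, and let $x\to+\infty$. Take $z\in V_\ell$ with $\ell\ge3$, and set $f=Le_z$. Admissibility gives

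$$
f^\top L_\phi f=f^\top LL_\phi e_z=O(\phi_{(1)}\phi_{(\ell)}).
$$

For $i\in V_1$ and $k\in V_{\ell'}$ with $1<\ell'<\ell$, the left side is at least

$$
\phi_{(1)}\phi_{(\ell')}w_{ik}(w_{iz}-w_{kz})^2.
$$

Since $\phi_{(\ell')}/\phi_{(\ell)}\to\infty$, we get $w_{iz}=w_{kz}$. Thus all edges from $z$ to earlier level sets have one weight $\omega_z$.

Letting $x\to-\infty$ reverses the order. The same argument shows that all edges from $i\in V_1$ to other level sets have one weight $\omega_i'$. Then $\omega_i'=w_{iz}=\omega_z$ for all $i\in V_1$ and $z\in V_3\cup\dots\cup V_\nu$, so all these numbers coincide. Every edge between level sets either meets $V_1$ or has its later end in $V_3\cup\dots\cup V_\nu$. The level sets therefore form a uniform join. ∎

### Proof of Corollary 2

First, $G$ is rigid exactly when every admissible vector is constant. One direction follows from Lemma 5 and (4). For the other, let $\phi$ be admissible and non-constant, and put $a_i=c\phi_i^{-2}-(L\phi)_i/\phi_i$. For large $c$ this vector is positive and non-constant, and the scaling vector of $P$ is $\phi/\sqrt c$. For any $\gamma\ne1$ and $\tau$, the signal $d_i=(2\tau a_i)^{1/(\gamma-1)}$ then gives $K_\gamma\in\mathcal R$.

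(1) The first claim now follows from Lemma 7(1)–(2). Suppose a twin cut has an edge inside one side. By connectivity, the component of that side containing the edge has a neighbour $j$ across the cut. Then $j$ has two edges of equal weight. With distinct weights, a twin cut must therefore be a bipartition.

(2) If $m=1$, apply Lemma 7(1). If $m\ge3$, the components form a uniform join, and Lemma 7(3) applies. Let $m=2$, and let $i\sim i'$ lie in one component. A node of the other component adjacent to $i$ is also adjacent to $i'$, since otherwise it would be at distance two from $i'$. So the components form a twin cut.

(3) We may assume the set contains some $\gamma\ne1$, so (2) holds there with $t\ne1$. If $r$ is constant on each side, so is $d$, and Theorem 1(3) shows that the set is $\mathbb R$.

Otherwise, exchanging sides if needed, choose nodes $1,2\in X$ with $r_1<r_2$, and a node $0\in Y$ with $r_0>0$. By (2), $d_1\ne d_2$. Put $x_i=d_i^{\gamma-1}$ and $b_i=2\tau r_i$. Eliminating $\mu$ from (2) shows that every element of the set, including $\gamma=1$, is a zero of

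$$
g(\gamma)=x_0t^2+b_0t(t-1)+b_1(t-1)-x_1,\qquad t=1+\frac{x_2-x_1}{b_2-b_1}.
$$

In one of the limits $\gamma\to\pm\infty$, the quantity $\max(x_1,x_2)$ tends to infinity and is comparable to $|t|$. There $g\ge b_0t^2-O(|t|)$, so $g\not\equiv0$.

When expanded, $g$ is a real exponential sum in $\gamma$. Its only negative terms are multiples of $x_1$, $x_1x_2$, $x_0x_1$ and $x_0x_1x_2$, so its coefficients, ordered by exponent, change sign at most eight times. A non-zero real exponential sum has no more real zeros than such sign changes [11]. ∎

## B Full proofs of Theorem 3 and Corollary 4

**Notation.** We write $x\lesssim y$ for $x\le B^{c}y$ with an absolute constant $c$, and $\|\cdot\|$ for the operator norm. The assumptions give $\|L\|\le2B$ and $B^{-1}I\preceq P\preceq3BI$. Each node has at most $B^2$ neighbours.

**Strategy.** Step 1 decomposes the error. Step 2 bounds the number of nodes at which the rescaling jumps. Step 3 bounds a normalised commutator away from those nodes, and Step 4 reads the variation of $d$ from its entries.

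### The lower bound

Fix $K'=SK_0S\in\mathcal R$ and write $\delta=\delta(K_\gamma,K')$. Define $P_0\succ0$ by

$$
K'=\frac{s}{2\tau}D^{\gamma/2}P_0^{-1}D^{\gamma/2}, \tag{5}
$$

so that the $\lambda_k$ are the eigenvalues of $PP_0^{-1}$. Put $\Phi=SD^{-\gamma/2}=\operatorname{diag}(\phi)$ and $N=\Phi L\Phi^{-1}$. The matrix $M_0=\Phi P_0\Phi$ is a multiple of $K_0^{-1}$ and commutes with $L$. Simultaneous diagonalisation gives $LM_0L\preceq\|L\|^2M_0$. Multiplying both relations by $\Phi^{-1}$ on each side, we obtain

$$
P_0N=N^\top P_0,\qquad N^\top P_0N\preceq4B^2P_0. \tag{6}
$$

**Step 1: small norm plus small rank.** Write $P^{-1/2}P_0P^{-1/2}=\sum_k\lambda_k^{-1}v_kv_k^\top$ with orthonormal $v_k$, and set

$$
H=P^{1/2}\Big(\sum_{\lambda_k\in[1/2,2]}(\lambda_k^{-1}-1)v_kv_k^\top\Big)P^{1/2},\qquad J=P_0-P-H.
$$

For $\lambda\in[1/2,2]$ we have $(\lambda^{-1}-1)^2\le4\min\{1,(\lambda-1)^2\}$. Every other eigenvalue contributes at least $1/4$ to $\delta$. Hence

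$$
\tfrac12P\preceq P+H\preceq2P,\qquad \|H\|_F^2\le36B^2\delta,\qquad \operatorname{rank}J\le4\delta. \tag{7}
$$

**Step 2: few nodes are steep.** Put $\Lambda=7B^3$. Call $i$ *steep* if it has a neighbour $k$ with $\phi_k>\Lambda\phi_i$. Let $U$ be a maximal set of steep nodes at pairwise distance at least three.

Since $N_{ki}=L_{ki}\phi_k/\phi_i$, the columns of $N$ indexed by $U$ have disjoint supports and norms at least $\Lambda/B$. So $\|Nx\|\ge(\Lambda/B)\|x\|$ for $x$ supported on $U$.

If $|U|>2\operatorname{rank}J$, some unit vector $x$ supported on $U$ satisfies $Jx=JNx=0$. Then (6) and (7) give

$$
\frac{49}{2}B^3\le\frac{\|Nx\|^2}{2B}\le x^\top N^\top P_0Nx\le4B^2x^\top P_0x\le24B^3,
$$

a contradiction. Thus $|U|\le8\delta$. Every steep node is within distance two of $U$, so there are at most $8(1+B^4)\delta$ steep nodes.

**Step 3: the commutator is small elsewhere.** Let $\Pi$ be the coordinate projection onto the non-steep nodes. The entries of $N\Pi$ are bounded in absolute value by $\Lambda|L_{ki}|$, so $\|N\Pi\|\le2B\Lambda$. Put

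$$
Z=PN-N^\top P=\Phi^{-1}[\Phi P\Phi,L]\Phi^{-1}.
$$

Then $\|\Pi Z\Pi\|\le2\|P\|\|N\Pi\|\lesssim1$. By (6), $\Pi Z\Pi=H'+J'$, where

$$
H'=\Pi(N^\top H-HN)\Pi,\qquad J'=\Pi(N^\top J-JN)\Pi.
$$

By (7), $\|H'\|_F^2\lesssim\delta$ and $\operatorname{rank}J'\le8\delta$. Compute the Frobenius norm in an orthonormal basis adapted to $\ker J'$ and its orthogonal complement. This gives

$$
\|\Pi Z\Pi\|_F^2\le\|H'\|_F^2+8\delta\|\Pi Z\Pi\|^2\lesssim\delta. \tag{8}
$$

**Step 4: local estimates.** Put $\eta_{ij}=\min\{1,|\log(\phi_i/\phi_j)|\}$, which satisfies the triangle inequality. Call a pair of nodes at distance one or two *clean* if neither node, nor any of their neighbours, is steep.

By Step 2, the number of pairs at distance one or two that are not clean is $\lesssim\delta$. Each has $\eta_{ij}\le1$ and $|a_i-a_j|\le B$, so together they contribute $\lesssim\delta$ to each sum below.

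On a clean pair and its neighbours, every ratio $x$ of two values of $\phi$ lies in $[\Lambda^{-4},\Lambda^4]$. For such $x$, the quantities $|x-1|$, $|x^{-1}-1|$ and $\min\{1,|\log x|\}$ agree up to factors $\lesssim1$.

*Pairs at distance two.* By (3),

$$
Z_{ij}=\Big(\frac{\phi_i}{\phi_j}-1\Big)\sum_kw_{ik}w_{kj}\frac{\phi_k}{\phi_i}.
$$

For a clean pair the sum is at least $B^{-2}\Lambda^{-1}$, so $\eta_{ij}\lesssim|Z_{ij}|$. With (8), this yields

$$
\sum_{f\in E(G_2)}\eta_f^2\lesssim\delta. \tag{9}
$$

*Edges in $F$.* For an edge $ij$ and $x=\phi_i/\phi_j$, identity (3) gives

$$
Z_{ij}=(x-1)\frac{(L\Phi L)_{ij}}{\phi_i}-w_{ij}\Big(a_ix-\frac{a_j}{x}\Big). \tag{10}
$$

For a clean edge, $|(L\Phi L)_{ij}|/\phi_i\lesssim1$. Also,

$$
a_ix-a_j/x=(a_i-a_j)+a_i(x-1)-a_j(x^{-1}-1).
$$

Hence $|a_i-a_j|\lesssim|Z_{ij}|+\eta_{ij}$. By the triangle and Cauchy–Schwarz inequalities,

$$
\sum_{e\in F}\eta_e^2\le\sum_{e\in F}|\pi_e|\sum_{f\in\pi_e}\eta_f^2\le\rho\sum_{f\in E(G_2)}\eta_f^2.
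$$

Combining this with (8), (9) and $\rho\ge1$, we get

$$
\sum_{\{i,j\}\in F}(a_i-a_j)^2\lesssim\rho\,\delta. \tag{11}
$$

*Pairs in $T$.* If the edge $ij$ lies in no triangle, then $(L\Phi L)_{ij}=-w_{ij}(\deg(i)\phi_i+\deg(j)\phi_j)$. Equation (10) becomes

$$
-Z_{ij}/w_{ij}=P_{ii}x-P_{jj}/x-\deg(i)+\deg(j).
$$

Take $\{i,k\}\in T$, with $j$ as in the definition of $T$, and put $y=\phi_k/\phi_j$. Subtracting the equations for $ij$ and $kj$, and using $\deg(i)=\deg(k)$, gives

$$
\frac{Z_{kj}}{w_{kj}}-\frac{Z_{ij}}{w_{ij}}=(a_i-a_k)x+(x-y)\Big(P_{kk}+\frac{P_{jj}}{xy}\Big).
$$

For a clean pair, it follows that $|a_i-a_k|\lesssim|Z_{ij}|+|Z_{kj}|+\eta_{ik}$. Each edge serves at most $2B^2$ pairs, so (8) and (9) give

$$
\sum_{\{i,k\}\in T}(a_i-a_k)^2\lesssim\delta. \tag{12}
$$

Finally, $|\gamma-1|\,|\log(d_i/d_j)|=|\log a_i-\log a_j|\le B|a_i-a_j|$. Thus (11) and (12) imply $(\gamma-1)^2\mathcal E\lesssim\delta$.

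### The upper bound

Put $\bar a=\bar d^{\,\gamma-1}/(2\tau)\in[B^{-1},B]$, and define $K'$ by (5) with $P_0=\bar aI+L$. Then $K'\in\mathcal R$, and

$$
\delta\le\sum_k(\lambda_k-1)^2=\|P_0^{-1/2}(P-P_0)P_0^{-1/2}\|_F^2\le B^2\sum_i(a_i-\bar a)^2\le B^4(\gamma-1)^2\mathcal V. \tag{13}
$$

This completes the proof of Theorem 3. ∎

### Proof of Corollary 4

Ostrowski's theorem [12, Theorem 4.5.9] states that, for symmetric $M$ and invertible $A$, the $k$th eigenvalue of $A^\top MA$ is that of $M$ multiplied by a number between the extreme eigenvalues of $A^\top A$. Apply it with

$$
M=K_\gamma^{-1/2}(K'-K_\gamma)K_\gamma^{-1/2},\qquad A=K_\gamma^{1/2}(K_\gamma+\sigma^2I)^{-1/2}.
$$

The eigenvalues $\lambda_k'$ of $(K_\gamma+\sigma^2I)^{-1}(K'+\sigma^2I)$ then satisfy $|\lambda_k'-1|\ge\theta|\lambda_k-1|$.

For $\lambda>0$ and $y=\min\{1,(\lambda-1)^2\}$, we have $(\lambda-1)^2/(4\lambda)\ge y/8$ and $\log(1+y/8)\ge y/9$. The Hellinger affinity is therefore

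$$
\alpha=\int\sqrt{d\mathbb P\,d\mathbb P'}=\prod_k\Big(1+\frac{(\lambda_k'-1)^2}{4\lambda_k'}\Big)^{-1/4}\le e^{-\theta^2\delta/36}\le e^{-h}.
$$

Jensen's inequality gives $\mathrm{KL}\ge-2\log\alpha$. Bounding the minimum of the two densities by their geometric mean gives $1-\mathrm{TV}\le\alpha$.

For the last claim, take the kernel used in (13). It has $\lambda_k\ge B^{-2}$, because $P\succeq B^{-2}P_0$. Adding independent noise cannot increase KL divergence, so

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac12\sum_k(\lambda_k^{-1}-1+\log\lambda_k)\le\frac12\sum_k\frac{(\lambda_k-1)^2}{\lambda_k}\le B^6(\gamma-1)^2\mathcal V.\qquad∎
$$
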